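\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}

\def\tY{\mathcal{Y}}
\def\tP{\mathcal{P}}
\def\tF{\mathcal{F}}
\def\tM{\mathcal{M}}
\def\tL{\mathcal{L}}
\def\tC{\mathcal{C}}
\def\tV{\mathcal{V}}
\def\mG{\bm{G}}
\def\mH{\bm{H}}
\def\mW{\bm{W}}
\def\mB{\bm{B}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}

\begin{document}

\begin{center}
\textbf{\Large Denoising Binary Multiway Data at Extreme Signal-to-Noise Ratios:\\[2mm] A Global Algorithm and its Sample Complexity}
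\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the low-rank Bernoulli model for binary matrices and tensors when the signal-to-noise ratio (SNR) is very large, as it is for nearly noiseless one-bit data and for sparse geometric networks. The error bounds of tractable likelihood methods grow polynomially or exponentially with the SNR. We construct an estimator whose bound grows logarithmically. For an $n\times n$ matrix of fixed rank and polynomial SNR, and any fixed $\eta,\delta>0$, it runs in quasi-polynomial time and has total absolute error at most $\eta V+O(n^{1+\delta})$, where $V$ is the total variance of the observations. The factors and the sampling probabilities are arbitrary, the monotone link is unknown, and the model may be misspecified. As consequences, latent space networks, noiseless sign matrices, and low-rank softmax distributions can all be learned from nearly linearly many edges, entries, or samples. For order-$K$ tensors of dimension $d$, the bound holds with $n=d^{\lceil K/2\rceil}$. Up to $\delta$, this exponent is optimal for matrices, and it is computationally optimal for every even order if noisy XOR is hard.
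\end{abstract}

\section{Introduction}

\subsection{Motivation}

A standard description of a binary tensor $\tY$ is the low-rank Bernoulli model
\begin{equation}\label{eq:intro}
\tY\sim\text{Bernoulli}\{f(\Theta)\},\qquad \text{rank}(\Theta)\le R,\qquad \|\Theta\|_{\max}\le\alpha,
\end{equation}
where the link $f$ is the distribution function of a latent noise of scale $\sigma$. \citet{wang2020} proved that the constrained maximum likelihood estimator is rate-optimal when the SNR $\alpha/\sigma$ is bounded. They also identified a second phase, in which the SNR is large and their bound grows exponentially with it. Their alternating algorithm inherits the bound provided that it reaches a sufficiently good local maximum. They left global guarantees open.

The second phase contains some basic examples. Noiseless quantization is its limiting case. A network in which two points connect with probability $\exp(-\|x-x'\|^2/r^2)$ has a parameter matrix of constant rank and an SNR of order $r^{-2}$, which is a power of the number of nodes when the network is sparse. In these examples the data say little about most entries of $\Theta$. The probability tensor $f(\Theta)$ is nevertheless estimable, since the model has few degrees of freedom. The obstacle is computation. For continuous-valued matrices observed in full, a singular value decomposition is rate-optimal at every SNR. For binary matrices, the rank constraint is intractable, and its usual convex relaxations lose a power of the SNR.

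In this article we ask whether the high-SNR phase forces an efficient method to use polynomially more data than exhaustive search. For matrices of fixed rank, and with quasi-polynomial time as the standard of efficiency, we show that it does not. For tensors of even order, we show that the polynomial loss is no larger than the one already expected at bounded SNR.

\subsection{Related Work}

\emph{Likelihood methods and 1-bit completion.} Convex programs based on the nuclear norm or the max norm were analyzed by \citet{davenport2014} and \citet{cai2013}, and \citet{ghadermarzy2019} studied tensor analogues. Rank-constrained methods appear in \citet{bhaskar2015}, \citet{wang2020}, and \citet{cai2023}. Even when the target is $f(\Theta)$, the bound of \citet{davenport2014} is linear in $\alpha/\sigma$. For the max norm, a polynomial loss is unavoidable in general. \citet{hatami2022} exhibit a rank-three matrix with integer entries of polynomial size whose sign pattern has polynomially small discrepancy. Under a suitable sampling distribution, these signs are asymptotically uncorrelated with every matrix of subpolynomial max norm. Our theorem covers this example.

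\emph{Sign rank and unknown links.} \citet{srebro2004} showed that nearly linearly many entries suffice to learn the signs of a low-rank matrix under any sampling distribution. \citet{lee2021} obtained rates for tensors with an unknown monotone link. Both results concern global minimizers under a rank constraint, and it is NP-hard even to recognize sign rank three; see \citet{alon2016}. \citet{ganti2015} give an efficient method for bounded matrices and Lipschitz links.

\emph{Sparse networks.} For the latent space model of \citet{hoff2002}, the guarantees of \citet{ma2020} require bounds on the latent vectors. Spectral estimators \citep{chatterjee2015,xu2018,abbe2023} recover the part of the spectrum that lies above the noise level. Example~\ref{ex:incidence} shows that this can be a vanishing part of the signal in model~\eqref{eq:intro}.

\emph{Constraint satisfaction.} Our algorithm follows the plan of \citet{arora2015}: cut a graph into pieces with few large eigenvalues, and enumerate the leading eigenspace of each piece \citep{kolla2011}. For general pairwise constraints, the exponent of the running time of such methods grows polynomially with the alphabet size \citep{barak2011}. Our alphabet is larger than the matrix, so this dependence has to be removed. We use the partition theorem of \citet{matousek1992} for that purpose, in the spirit of semialgebraic regularity \citep{fox2016}, together with multiplicative weights \citep{arora2012}. The density that defines our pieces is that of the maximal graphs of \citet{tomon2024}, and their rapid mixing is an instance of a hypercontractive phenomenon \citep{diaconis1996}. The outer loop combines logistic boosting \citep{friedman2000}, boosting against a class of tests \citep{trevisan2009}, and Scheff\'e sets \citep{devroye2001}.

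\subsection{Our Contributions}

First, we prove an oracle inequality for an explicit estimator of $f(\Theta)$. Its remainder is nearly linear in the side length of the unfolded tensor and logarithmic in the SNR. It needs no incoherence, separation, or initialization condition. To our knowledge, such a bound was previously available only by exhaustive search, even for matrices of constant rank.

Second, we derive nearly linear sample bounds for sparse networks, for noiseless 1-bit completion under arbitrary sampling, and for softmax distributions. Two elementary lower bounds show in what sense the exponent is sharp.

Third, we prove the optimization theorem behind these results. If each row and column may use about $n^\delta$ latent vectors on average, then the best rank-$R$ fit to arbitrary weighted threshold constraints can be matched, up to a small error, in quasi-polynomial time.

\subsection{Notation and Organization}

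We write $[n]=\{1,\ldots,n\}$, and $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ for the sum and the maximum of the absolute entries. The rank of a tensor is its CP rank. The letter $C$ denotes an absolute constant and $C_R$ a constant depending only on $R$; both may change between lines. Quasi-polynomial time means $\exp\{(\log n)^{O(1)}\}$ operations. We count real arithmetic operations and treat exponentials and singular value decompositions as polynomial-time primitives.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:stat} states the statistical results, and Section~\ref{sec:alg} describes the algorithm. Proofs are in Section~\ref{sec:proofs} and Appendix~\ref{sec:lemmas}. Section~\ref{sec:conc} discusses what remains open.

\section{Model}\label{sec:model}

\subsection{Low-rank Bernoulli Model}

Let $\tY\in\{0,1\}^{d_1\times\cdots\times d_K}$ have independent entries, and let $\tP=\E\tY$. Divide the modes into two nonempty groups and unfold every tensor into the corresponding $n_1\times n_2$ matrix. We index entries by $(i,j)\in[n_1]\times[n_2]$ and put
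\[
n=n_1+n_2 .
\]
If all dimensions equal $d$, a balanced division gives $n\le 2d^{\lceil K/2\rceil}$. Unfolding does not increase the rank, and our upper bounds use only the rank of the unfolded matrix.

The entry $(i,j)$ is observed with probability $\pi_{ij}\in[0,1]$, independently of everything else. The set of observed positions is $\Omega$, and $m=\sum_{i,j}\pi_{ij}$ is its expected size. The $\pi_{ij}$ are arbitrary and unknown. Complete data correspond to $\pi\equiv1$.

For $\Lambda\ge1$, let $\tM(R,\Lambda)$ be the set of tensors $f(\Theta)$ such that, for some $\alpha,\sigma>0$ with $\alpha/\sigma\le\Lambda$,
\[
\text{rank}(\Theta)\le R,\qquad \|\Theta\|_{\max}\le\alpha,\qquad f\colon\mathbb{R}\to[0,1]\text{ is nondecreasing and $\sigma^{-1}$-Lipschitz}.
\]
This includes the logistic, probit, and Laplacian links of scale $\sigma$.

\subsection{Loss Function}

For an estimate $\hat\tP$ with entries $\hat p_{ij}$, define the loss and the total variance by
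\[
\Loss(\hat\tP,\tP)=\sum_{i,j}\pi_{ij}|\hat p_{ij}-p_{ij}|,\qquad V=\sum_{i,j}\pi_{ij}\,p_{ij}(1-p_{ij}).
\]
With complete data, the estimate $\hat\tP=\tY$ has expected loss $2V$. A loss of $\eta V$ with small $\eta$ therefore means that nearly all the noise has been removed. At high SNR, $V$ can be smaller than $m$ by a power of $n$, so this is a much stronger requirement than a loss of $\eta m$.

\begin{exmp}[Points and lines]\label{ex:incidence}
Index the rows, in an unknown order, by points $(x,y)\in[k]\times[2k^2]$, and the columns by lines $(a,b)\in[k]\times[k^2]$. Take the logistic link, $p=k^{-0.9}$, and
\[
\theta_{(x,y),(a,b)}=\log\{p/(1-p)\}-10(\log k)(y-ax-b)^2 .
\]
The rank is at most 7, and the SNR is polynomial in $n=3k^3$. Up to a negligible error, $\tP=p\bm A$, where $\bm A$ is the incidence matrix. Thus the data reveal a random fraction $p$ of the $k^4$ incidences. The incidence graph has degrees at most $k$ and no four-cycle, so $\tr(\bm A\bm A^T)^2\le2k^5$. The singular values of $p\bm A$ above the noise level $\sqrt{pk}$ therefore have a sum of squares at most $2p^3k^4=2p\|p\bm A\|_F^2$, a vanishing fraction of the signal. Corollary~\ref{cor:sparse} below nevertheless identifies 99\% of the incidences, with as few false ones as we like in proportion.
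\end{exmp}

\section{Statistical Properties}\label{sec:stat}

\subsection{Performance Upper Bound}

The following is our main result. Since $R$ is only an upper bound on the rank, assuming $R\ge2$ loses nothing.

\begin{thm}[Oracle inequality]\label{thm:main}
Let $R\ge2$, $n\ge16$, $\Lambda\ge1$, and $\eta,\delta\in(0,1]$. For every $\tP$ and every $\pi$, the output $\hat\tP$ of Algorithm~\ref{alg:main} satisfies, with probability at least $1-e^{-n}$,
\begin{equation}\label{eq:main}
\Loss(\hat\tP,\tP)\le(2+\eta)\inf_{\tF\in\tM(R,\Lambda)}\Loss(\tF,\tP)+\eta V+\frac{C_R}{\eta^4}\,n^{1+\delta}(\log n)^2\log(n\Lambda).
\end{equation}
The algorithm is deterministic, and its running time is at most
\begin{equation}\label{eq:time}
\exp\left\{\log(n\Lambda)\,(\log n)^{C_R\log(2/\eta)/\delta}\right\}.
\end{equation}
\end{thm}

For the rest of this subsection, $R$ is fixed and $\log\Lambda\le(\log n)^{O(1)}$. This allows every SNR that is polynomial in the dimensions. For fixed $\eta$ and $\delta$, the time~\eqref{eq:time} is then quasi-polynomial. One may also take $\delta=(\log n)^{-1/3}$ and $\eta=\exp\{-(\log n)^{1/3}\}$. In a correctly specified model, this gives a loss of $o(V)+n^{1+o(1)}$ in time $\exp(n^{o(1)})$.

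The first corollary follows from $V\le\|\tP\|_1$, on applying the theorem with $\eta/2$ and $\delta/2$.

\begin{cor}[Sparse networks and tensors]\label{cor:sparse}
Fix $\eta,\delta>0$. Suppose that $\tP\in\tM(R,\Lambda)$, that the data are complete, and that the expected number of ones is at least $n^{1+\delta}$. For large $n$, one can compute in quasi-polynomial time an estimate with $\|\hat\tP-\tP\|_1\le\eta\|\tP\|_1$, with probability at least $1-e^{-n}$.
\end{cor}

No bound is placed on the ratio of the largest edge probability to the average one. Our second corollary concerns noiseless data. A link that rises linearly from 0 to 1 on $[-\sigma,\sigma]$ makes the first two terms of~\eqref{eq:main} vanish, and we round $\hat\tP$ at $1/2$.

\begin{cor}[Noiseless 1-bit completion]\label{cor:sign}
Fix $\delta>0$. Suppose that $y_{ij}=\one\{\theta_{ij}>0\}$, where $\mathrm{rank}(\Theta)\le R$ and $1\le|\theta_{ij}|\le\Lambda$. For every $\pi$, one can compute in quasi-polynomial time a binary tensor $\hat\tY$ such that, with probability at least $1-e^{-n}$,
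\[
\frac1m\sum_{i,j}\pi_{ij}\one\{\hat y_{ij}\ne y_{ij}\}=O\left(\frac{n^{1+\delta}}{m}\right).
\]
\end{cor}

The accuracy here may be polynomially small. The theorem also applies to log-bilinear models for co-occurrence counts.

\begin{cor}[Softmax distributions]\label{cor:softmax}
Fix $\varepsilon,\delta>0$. Let $D$ be a distribution on the entries with $D_{ij}\propto\exp(\theta_{ij})$, where $\mathrm{rank}(\Theta)\le R$ and $\|\Theta\|_{\max}\le\Lambda$. For large $n$, from a $\mathrm{Poisson}(n^{1+\delta})$ number of independent draws, one can compute in quasi-polynomial time an estimate with $\E\|\hat D-D\|_1\le\varepsilon$.
\end{cor}

\subsection{Lower Bounds}

We now examine the exponent of $n$ in~\eqref{eq:main}. For matrices, no estimator can reduce it below one.

\begin{prop}[Statistical lower bound]\label{prop:lower}
Let $K=2$, $d_1=d_2=d\ge R\ge2$, $\pi\equiv1$, and $\Lambda\ge\max(1,\log d)$. Every estimator satisfies
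\[
\sup_{\tP\in\tM(R,\Lambda)}\left\{\E\Loss(\hat\tP,\tP)-V/3\right\}\ge(R-1)d/16-1 .
\]
\end{prop}

For $K\ge3$, the number of parameters is linear in $d$, and the obstacle is computational. In the \emph{noisy $K$-XOR problem}, each entry of a binary tensor of dimension $d\times\cdots\times d$ is revealed with probability $m/d^K$. One must decide whether the entries are fair coin flips, or encode a random rank-one $\pm1$ tensor with each sign flipped with probability $1/4$. For $m=d^{K/2-c}$, this is conjectured to require time $\exp(d^{c'})$ for some $c'>0$; see \citet{barak2016} and \citet{kothari2017} for evidence.

\begin{prop}[Computational lower bound]\label{prop:xor}
Let $K\ge3$ and $c\in(0,1)$. Suppose that a quasi-polynomial algorithm attains $\Loss(\hat\tP,\tP)\le V/3+O(d^{K/2-c})$ with probability at least $0.9$, for all $\tP\in\tM(1,1)$ and all constant $\pi$. Then noisy $K$-XOR with $m=d^{K/2-c/2}$ can be solved in quasi-polynomial time with success probability $0.9-o(1)$.
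\end{prop}

For even $K$, Theorem~\ref{thm:main} therefore attains, at every polynomial SNR, the exponent $K/2$ that is conjecturally needed already for rank one and bounded SNR. For odd $K$, a gap of $1/2$ remains.

\section{Algorithm and Convergence Properties}\label{sec:alg}

\subsection{Test-and-Correct Algorithm}

Suppose that $\tP=f(\Theta)$ and that $\hat\tP$ is a current estimate. By monotonicity, $p_{ij}>\hat p_{ij}$ exactly when $\theta_{ij}$ exceeds a threshold determined by $\hat p_{ij}$. So if $\hat\tP$ is poor, some thresholded low-rank matrix correlates with the residual $\tY-\hat\tP$. The algorithm searches for a test that correlates nearly as well, and corrects $\hat\tP$ in its direction.

We work with integer latent vectors. Put $Q=\lceil R\Lambda n^2\rceil$ and
\[
\Sigma=\{-Q,\ldots,Q\}^R,\qquad q=|\Sigma|,\qquad \mathbb{T}=\{t\in\mathbb{Z}+\tfrac12\colon|t|\le RQ^2+\tfrac12\}.
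\]
Both $\log q$ and $\log|\mathbb{T}|$ are at most $C_R\log(n\Lambda)$. Let $\tV$ be the set of all $n$ rows and columns.

A \emph{patchwork} is a list of nonempty subsets $U_1,\ldots,U_L\subset\tV$, each with its own labeling $U_\ell\to\Sigma$. Its \emph{size} is $\sum_\ell|U_\ell|$. An entry $(i,j)$ is \emph{assigned} to the first set that contains both $i$ and $j$. Given thresholds $t_{ij}\in\mathbb{T}$, the patchwork defines a test $\mH$ by
\[
h_{ij}=\sgn(\langle u_i,v_j\rangle-t_{ij}),
\]
where $u_i$ and $v_j$ are the labels in the set to which $(i,j)$ is assigned. Unassigned entries have $h_{ij}=0$.

\begin{thm}[Global search for a test]\label{thm:search}
Let $\kappa\in(0,1/2]$ and $\delta\in(0,1]$. Given any real matrix $\mG=(g_{ij})$ and any thresholds $t_{ij}\in\mathbb{T}$, one can compute a patchwork of size at most $n^{1+\delta}\log(e/\kappa)$ whose test satisfies
\[
\langle\mG,\mH\rangle\ge\max_{u_i,v_j\in\Sigma}\ \sum_{i,j}g_{ij}\sgn(\langle u_i,v_j\rangle-t_{ij})-5\kappa\|\mG\|_1 .
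\]
The running time is at most~\eqref{eq:time}, with $\kappa$ in place of $\eta$.
\end{thm}

For Algorithm~\ref{alg:main}, set $\kappa=\eta/32$, $b=\kappa\lceil2\kappa^{-1}\log n\rceil$, and $\mathbb{G}=\kappa\mathbb{Z}\cap[-b,b]$. The log-odds of the estimate stay in $\mathbb{G}$. This grid is small enough that we can try every assignment of thresholds to its points, which is why the link need not be known.

\begin{algorithm}[h]
\caption{Binary tensor denoising}\label{alg:main}
\begin{algorithmic}[1]
\Require Observed entries $(y_{ij})_{(i,j)\in\Omega}$ and parameters $R,\Lambda,\eta,\delta$.
\State Set $\lambda_{ij}=0$ for all $(i,j)$.
\Loop
\State Set $\hat p_{ij}=(1+e^{-\lambda_{ij}})^{-1}$, and $g_{ij}=y_{ij}-\hat p_{ij}$ on $\Omega$, with $g_{ij}=0$ elsewhere.
\State For every map $t\colon\mathbb{G}\to\mathbb{T}$, apply Theorem~\ref{thm:search} to $\mG$ with $t_{ij}=t(\lambda_{ij})$.
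\State Let $\mH$ be the resulting test with the largest value of $\langle\mG,\mH\rangle$.
\State If $\langle\mG,\mH\rangle<2\kappa\|\mG\|_1+2/\kappa$, \Return $\hat\tP$.
\State For all $(i,j)$, replace $\lambda_{ij}$ by $\lambda_{ij}+\kappa h_{ij}$, clipped to $[-b,b]$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Algorithmic Properties}

Theorem~\ref{thm:search} has two ingredients. Let $\mW$ be a nonnegative matrix with positive row sums $w_{i\cdot}$ and column sums $w_{\cdot j}$, and let $\bar\mW$ have entries $w_{ij}/\sqrt{w_{i\cdot}w_{\cdot j}}$. We call $\mW$ \emph{mixing} if
\begin{equation}\label{eq:mixing}
\tr(\bar\mW\bar\mW^T)^\tau\le e\cdot24^{3/\delta},\qquad\text{where }\tau=\lceil3\delta^{-1}\log\log(2n)\rceil .
\end{equation}
For fixed $\delta$, such a $\bar\mW$ has only polylogarithmically many singular values above any fixed level.

\begin{prop}[Decomposition]\label{prop:decomp}
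For every nonzero $\mG$, one can compute in time polynomial in $n$ and $1/\delta$ sets $U_1,\ldots,U_L$ of total size at most $n^{1+\delta}\log(e/\kappa)$ with the following properties.
\begin{enumerate}
\item[(i)] The sum of $|g_{ij}|$ over unassigned entries is at most $\kappa\|\mG\|_1$.
\item[(ii)] Let $\mG^{(\ell)}$ be the submatrix of $\mG$ on $U_\ell$, with the entries assigned to earlier sets replaced by zero. Then its entrywise absolute value $|\mG^{(\ell)}|$ is mixing.
\end{enumerate}
\end{prop}

\begin{prop}[Global convergence on a mixing piece]\label{prop:piece}
Suppose that $|\mG|$ is mixing. Within the time bound of Theorem~\ref{thm:search}, one can find labels $u_i,v_j\in\Sigma$ that maximize $\sum_{i,j}g_{ij}\sgn(\langle u_i,v_j\rangle-t_{ij})$ up to an additive error of $4\kappa\|\mG\|_1$.
\end{prop}

For Proposition~\ref{prop:piece}, we maintain a distribution on $\Sigma$ for each row and each column. We divide $\Sigma$ into a constant number of cells adapted to that distribution. At this resolution the objective is a bilinear form with few large singular values. If the current distributions are suboptimal, one direction from a short list moves them toward an optimal labeling. We then redraw the cells. The number of rounds is $O(\log q)$, which is the reason that only $\log\Lambda$ enters the exponent of~\eqref{eq:time}.

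\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Step 1: the number of updates.} Let $\varphi(z)=\log(1+e^{-z})$, $z_{ij}=(2y_{ij}-1)\lambda_{ij}$, and $\tL=\sum_\Omega\varphi(z_{ij})$. On $\Omega$, we have $g_{ij}=-(2y_{ij}-1)\varphi'(z_{ij})$. Since $0\le\varphi''\le|\varphi'|$, Taylor's theorem gives
\[
\varphi(z+s)\le\varphi(z)+s\varphi'(z)+\kappa^2|\varphi'(z)|\qquad\text{for }|s|\le\kappa .
\]
Clipping raises $\tL$ by at most $|\Omega|e^{-b}\le1$. Thus an update changes $\tL$ by at most
\[
-\kappa\langle\mG,\mH\rangle+\kappa^2\|\mG\|_1+1\le-\kappa^2\|\mG\|_1-1 .
\]
For $|z|\le b$, we have $\varphi(z)\le(2b+2)|\varphi'(z)|$, so $\tL\le(2b+2)\|\mG\|_1$. The new value of $\tL$ is therefore at most $\{1-\kappa^2/(2b+2)\}\tL-1$. Initially $\tL\le n^2$, and always $\tL\ge0$. Hence there are at most $J=C\kappa^{-2}(\log n)^2$ updates. Each round makes $|\mathbb{T}|^{|\mathbb{G}|}$ calls to Theorem~\ref{thm:search}, where $|\mathbb{G}|\le C\kappa^{-1}\log n$. This proves~\eqref{eq:time}.

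\emph{Step 2: the possible outputs.} An update is specified by a map $\mathbb{G}\to\mathbb{T}$ and a patchwork of size at most $s=n^{1+\delta}\log(e/\kappa)$. There are at most $(2nq+1)^s$ such patchworks: list each member of each set, with its label and a bit indicating whether it starts a new set. So the output belongs to a nonrandom class $\tC$ of tensors with log-odds in $\mathbb{G}$, where
\begin{equation}\label{eq:count}
\log|\tC|\le C_R\,\kappa^{-3}n^{1+\delta}(\log n)^2\log(n\Lambda).
\end{equation}

\emph{Step 3: an ideal test.} Fix $\tF_0\in\tM(R,\Lambda)$ that attains the infimum in~\eqref{eq:main} to within 1. Lemma~\ref{lem:round} gives a matrix $\tF$ with $\|\tF-\tF_0\|_1\le1$ and entries $F_{ij}=f_*(\langle u_i^*,v_j^*\rangle)$, where $f_*$ is nondecreasing and $u_i^*,v_j^*\in\Sigma$. Choose $t^*\colon\mathbb{G}\to\mathbb{T}$ such that, for integers $|z|\le RQ^2$,
\[
z>t^*(\lambda)\iff f_*(z)>(1+e^{-\lambda})^{-1}.
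\]
To each $\hat\tP\in\tC$, associate the nonrandom test $h^*_{ij}=\sgn\{\langle u_i^*,v_j^*\rangle-t^*(\lambda_{ij})\}$. Then $(F_{ij}-\hat p_{ij})h^*_{ij}=|F_{ij}-\hat p_{ij}|$, and consequently
\begin{equation}\label{eq:ideal}
(p_{ij}-\hat p_{ij})h^*_{ij}\ge|p_{ij}-\hat p_{ij}|-2|p_{ij}-F_{ij}| .
\end{equation}
The algorithm tries the map $t^*$ in its last round. By Theorem~\ref{thm:search} and the stopping rule, its output satisfies
\begin{equation}\label{eq:stop}
\langle\mG,\mH^*\rangle-7\kappa\|\mG\|_1\le2/\kappa .
\end{equation}

\emph{Step 4: concentration.} Fix $\hat\tP\in\tC$, and let $\mG$ be its residual. The variables $X_{ij}=g_{ij}h^*_{ij}-7\kappa|g_{ij}|$ are independent, with $|X_{ij}|\le2$ and $X_{ij}^2\le4|g_{ij}|$. Put $\Gamma=\E\|\mG\|_1$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$,
\[
\E\exp\Big(-\frac\kappa4\sum X_{ij}\Big)\le\exp\Big(-\frac\kappa4\sum\E X_{ij}+\frac{\kappa^2}4\Gamma\Big).
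\]
Let $x=n+\log|\tC|$. By Markov's inequality and a union bound, with probability at least $1-e^{-n}$ we have
\[
\sum X_{ij}\ge\sum\E X_{ij}-\kappa\Gamma-4x/\kappa\qquad\text{for every }\hat\tP\in\tC .
\]
Combining this with~\eqref{eq:ideal} and~\eqref{eq:stop}, we find that the output satisfies
\[
\Loss(\hat\tP,\tP)-2\Loss(\tF,\tP)\le8\kappa\Gamma+(4x+2)/\kappa .
\]
Finally, $\E|y_{ij}-p_{ij}|=2p_{ij}(1-p_{ij})$ gives $\Gamma\le2V+\Loss(\hat\tP,\tP)$. Rearranging, with $\kappa=\eta/32$ and~\eqref{eq:count}, yields~\eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:search}}

\begin{proof}
The case $\mG=0$ is trivial. Otherwise, apply Proposition~\ref{prop:decomp}, and label each $U_\ell$ by applying Proposition~\ref{prop:piece} to $\mG^{(\ell)}$. The global maximum is at most the sum of the maxima on the pieces plus $\kappa\|\mG\|_1$. The errors on the pieces add up to at most $4\kappa\|\mG\|_1$.
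\end{proof}

\subsection{Proof of Proposition~\ref{prop:decomp}}

\begin{proof}
Regard $w_{ij}=w_{ji}=|g_{ij}|$ as the weights of a bipartite graph on $\tV$. For nonempty $U\subset\tV$, put
\[
w(U)=\sum_{x,y\in U}w_{xy},\qquad\Psi(U)=w(U)/|U|^{1+\delta}.
\]
We first find one mixing set $U$ with $\Psi(U)\ge\Psi(\tV)$. Start from $U=\tV$. For the current $U$, let $\deg x=\sum_{y\in U}w_{xy}$ and $\rho(x)=\deg x/w(U)$. Apply the following two rules until neither changes $U$.
\begin{enumerate}
\item[(a)] If $\rho(x)\le1/(2|U|)$ for some $x$, delete $x$. At least a fraction $1-1/|U|$ of $w(U)$ remains, so $\Psi$ increases.
\item[(b)] Otherwise, let $(A\phi)(x)=\sum_{y\in U}w_{xy}\phi(y)/\deg x$, and compute $\phi_{x,s}=A^s\one_x/\rho(x)$ for $x\in U$ and $0\le s\le\tau$. If a nonempty upper level set $X$ of some $\phi_{x,s}+A\phi_{x,s}$ has $\Psi(X)>\Psi(U)$, replace $U$ by $X$.
\end{enumerate}
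Each change shrinks $U$, and rule (b) examines polynomially many sets. So the procedure takes polynomial time.

At termination, every $X\subset U$ has $|X|\le2|U|\rho(X)$. Hence every level set in rule (b) satisfies
\[
\langle\one_X,A\one_X\rangle_\rho=\frac{w(X)}{w(U)}\le\Big(\frac{|X|}{|U|}\Big)^{1+\delta}\le4\rho(X)^{1+\delta}.
\]
Each $\phi_{x,s}$ is a probability density with respect to $\rho$. Lemma~\ref{lem:walk} therefore gives, in $L^2(\rho)$,
\[
\log\|\phi_{x,s+1}\|^2\le\log24+(1-\delta/3)\log\|\phi_{x,s}\|^2 .
\]
Since $\|\phi_{x,0}\|^2=1/\rho(x)\le2n$, the choice of $\tau$ implies $\|\phi_{x,\tau}\|^2\le e\cdot24^{3/\delta}$. The functions $\one_x/\sqrt{\rho(x)}$ form an orthonormal basis in which $A$ is symmetric, with off-diagonal blocks $\bar\mW$ and $\bar\mW^T$. Thus
\[
2\tr(\bar\mW\bar\mW^T)^\tau=\tr A^{2\tau}=\sum_x\rho(x)\|\phi_{x,\tau}\|^2\le e\cdot24^{3/\delta},
\]
and $U$ is mixing.

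Append $U$ to the list and set all weights inside it to zero. Repeat until at most a fraction $\kappa$ of the original weight remains. Since $\Psi(U_\ell)\ge\Psi(\tV)$, round $\ell$ removes at least a fraction $|U_\ell|/n^{1+\delta}$ of the remaining weight. Before the last round, more than a fraction $\kappa$ was left, so
\[
\kappa<\exp\Big(-n^{-1-\delta}\sum_{\ell<L}|U_\ell|\Big).
\]
Together with $|U_L|\le n$, this proves the size bound. There are at most $n^2$ rounds, because each removes an edge.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:piece}}

\begin{proof}
Rescale so that $\|\mG\|_1=1$. Put $w_{ij}=|g_{ij}|$ and $s_{ij}(u,v)=\sgn(g_{ij})\sgn(\langle u,v\rangle-t_{ij})$. Let $(u_i^*,v_j^*)$ be an optimal labeling, with value $\opt$. A \emph{state} is a collection of positive probability distributions $\mu_i,\nu_j$ on $\Sigma$. Its value is
\[
\val=\sum_{i,j}w_{ij}\,\E_{\mu_i\otimes\nu_j}s_{ij}.
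\]
We build a tree of states, rooted at the uniform state, in which some state has $\val\ge\opt-4\kappa$.

\emph{Step 1: a bilinear form.} Given a state, let $\chi_i=\chi_{\mu_i}$ and $\chi'_j=\chi_{\nu_j}$ be the maps of Lemma~\ref{lem:cells}. They take values among the probability vectors in $\mathbb{R}^N$, where $N\le C_R\kappa^{-R}$. Define the $N\times N$ matrix $\mB_{ij}$ by letting its $(a,a')$ entry be the maximum of $s_{ij}$ on $\Sigma_{\mu_i,a}\times\Sigma_{\nu_j,a'}$, or zero if that set is empty. Put
\[
x_i^*=\chi_i(u_i^*),\qquad z_j^*=\chi'_j(v_j^*),\qquad\bar x_i=\E_{\mu_i}\chi_i,\qquad\bar z_j=\E_{\nu_j}\chi'_j .
\]
By the definition of $\mB_{ij}$ and by Lemma~\ref{lem:cells}, respectively,
\begin{equation}\label{eq:bracket}
x_i^{*T}\mB_{ij}z_j^*\ge s_{ij}(u_i^*,v_j^*),\qquad\bar x_i^T\mB_{ij}\bar z_j\le\E_{\mu_i\otimes\nu_j}s_{ij}+2\kappa .
\end{equation}
Give arrays $x=(x_i)$ and $z=(z_j)$ the Hilbert norms $\|x\|^2=\sum_iw_{i\cdot}|x_i|^2$ and $\|z\|^2=\sum_jw_{\cdot j}|z_j|^2$. The four arrays above have norm at most 1. Define
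\[
(Mz)_i=w_{i\cdot}^{-1}\sum_jw_{ij}\mB_{ij}z_j,
\]
and let $M^*$ be the adjoint. All coordinates of $Mz^*$ and $M^*\bar x$ lie in $[-1,1]$. If $\val<\opt-4\kappa$, then~\eqref{eq:bracket} gives
\begin{equation}\label{eq:gap}
\langle x^*-\bar x,Mz^*\rangle+\langle z^*-\bar z,M^*\bar x\rangle=\langle x^*,Mz^*\rangle-\langle\bar x,M\bar z\rangle>2\kappa .
\end{equation}

\emph{Step 2: a short list.} The operator $M$ and the array $\zeta=M^*\bar x$ can be computed from the state, but $Mz^*$ cannot. In the coordinate orthonormal bases, the entries of $M$ are bounded in absolute value by those of $\bar\mW\otimes\bm J$, where $\bm J$ is the $N\times N$ matrix of ones. Expanding the trace over closed walks and using~\eqref{eq:mixing}, we obtain
\[
\tr(MM^*)^\tau\le N^{2\tau}\tr(\bar\mW\bar\mW^T)^\tau\le N^{2\tau}e\cdot24^{3/\delta}.
\]
Hence the number of singular values of $M$ above $\kappa/4$ is at most
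\[
T=(4N/\kappa)^{2\tau}e\cdot24^{3/\delta}\le(\log n)^{C_R\log(2/\kappa)/\delta}.
\]
The array $Mz^*$ has norm at most $\sqrt N$, and it lies within $\kappa/4$ of the span of the corresponding left singular vectors. Enumerate a $(\kappa/4)$-net of the ball of radius $\sqrt N$ in this span, using a grid, and clip the coordinates of its members to $[-1,1]$. Clipping does not increase the distance to $Mz^*$. We obtain a list of at most $\exp(CT^2)$ arrays $\xi$, one of which has $\|\xi-Mz^*\|\le\kappa/2$. For that one, \eqref{eq:gap} implies
\begin{equation}\label{eq:progress}
\langle x^*-\bar x,\xi\rangle+\langle z^*-\bar z,\zeta\rangle>\kappa .
\end{equation}

\emph{Step 3: multiplicative updates.} For each $\xi$ in the list, create a child state
\[
\mu_i^{\rm new}(u)\propto\mu_i(u)\exp\{\kappa\,\xi_i^T\chi_i(u)/2\},\qquad\nu_j^{\rm new}(v)\propto\nu_j(v)\exp\{\kappa\,\zeta_j^T\chi'_j(v)/2\}.
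\]
Consider the nonnegative potential
\[
\Phi=-\sum_iw_{i\cdot}\log\mu_i(u_i^*)-\sum_jw_{\cdot j}\log\nu_j(v_j^*),
\]
which equals $2\log q$ at the root. Since $|\xi_i^T\chi_i(u)|\le1$, Hoeffding's lemma bounds the logarithm of the normalizing constant of $\mu_i^{\rm new}$ by $\kappa\,\xi_i^T\bar x_i/2+\kappa^2/8$. The same holds for the columns. For a child satisfying~\eqref{eq:progress}, the potential therefore falls by more than $\kappa^2/2-\kappa^2/4=\kappa^2/4$. Every state with $\val<\opt-4\kappa$ has such a child. So the tree contains a state with $\val\ge\opt-4\kappa$ at depth at most $8\kappa^{-2}\log q$.

Generate the tree to this depth and take the state of largest value. Replace each $\mu_i$ by a best single label against the $\nu_j$, and then replace each $\nu_j$ by a best single label. This does not decrease the value. The tree has at most $\exp(CT^2\kappa^{-2}\log q)$ nodes, each of which costs time polynomial in $n$, $q$, and $N$. This gives the stated running time.
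\end{proof}

\subsection{Proof of Corollary~\ref{cor:softmax}}

\begin{proof}
Let $S=n^{1+\delta}$. The counts $c_{ij}$ are independent Poisson variables with means $r_{ij}=SD_{ij}$. The indicators $y_{ij}=\one\{c_{ij}\ge1\}$ have means $p_{ij}=1-e^{-r_{ij}}$. They follow the model with a link of the form $1-\exp(-ce^\theta)$, which is 1-Lipschitz, and $V\le S$. Theorem~\ref{thm:main}, applied with $\delta/2$, gives $\E\|\hat\tP-\tP\|_1\le\{\eta+o(1)\}S$.

For a constant $L$, estimate $r_{ij}=\min(r_{ij},L)+(r_{ij}-L)_+$ by
\[
\hat r_{ij}=\min\{-\log(1-\hat p_{ij}),L\}+(c_{ij}-L)_+ .
\]
The first term is an $e^L$-Lipschitz function of $\hat p_{ij}$. If $r_{ij}\ge L/2$, the second term has expected error at most $\sqrt{r_{ij}}\le r_{ij}\sqrt{2/L}$. If $r_{ij}<L/2$, then $(c_{ij}-L)_+\le(c_{ij}-r_{ij})^2/(2L)$, which has mean $r_{ij}/(2L)$. For $L\ge1$, the estimate $\hat D=\hat r/S$ thus has expected error at most $e^L\{\eta+o(1)\}+\sqrt{2/L}$. Choose $L$ large and then $\eta$ small.
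\end{proof}

\subsection{Proofs of Propositions~\ref{prop:lower} and~\ref{prop:xor}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Use the logistic link, which is $1/4$-Lipschitz. Fill $R-1$ columns of $\Theta$ with independent uniform values $\pm\log3$, and set all other entries to $-2\log d$. Then $\tP\in\tM(R,\Lambda)$ and $V\le3(R-1)d/16+1$. In the first $R-1$ columns, $p_{ij}\in\{1/4,3/4\}$, and both values have posterior probability at least $1/4$. So each of these entries contributes at least $1/8$ to the Bayes risk.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:xor}]
The planted distribution is the logistic model with a rank-one $\Theta$ whose entries are $\pm\log3$, so it lies in $\tM(1,1)$. Assign each revealed entry to a training set or a test set by a fair coin, and run the algorithm on the training set. Since $V=(3/16)(m/2)$, with probability at least $0.9$ we have $d^{-K}\|\hat\tP-\tP\|_1\le1/16+o(1)$. Then $\hat p_{ij}$ is on the wrong side of $1/2$ for at most a fraction $1/4+o(1)$ of the entries. Rounding $\hat\tP$ therefore predicts at least a fraction $5/8-o(1)$ of the test entries, with high probability. For fair coin flips, this fraction is $1/2+o(1)$.
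\end{proof}

\section{Conclusions}\label{sec:conc}

We have shown that the probabilities in a low-rank Bernoulli model can be estimated globally, in quasi-polynomial time, with a sample size that depends only logarithmically on the SNR. For matrices of fixed rank, this sample size has the same exponent as that of exhaustive search, up to an arbitrarily small $\delta$.

The result has clear limits. The exponent of $\log n$ in~\eqref{eq:time} is large, so the algorithm is not practical, and we do not know whether polynomial time is possible. The estimate is a probability tensor that need not have low rank on the link scale. For noisy data, the term $\eta V$ falls short of the parametric rate, and we do not know whether $\eta$ can be made polynomially small in quasi-polynomial time. Finally, for odd orders we use an unbalanced unfolding. Reaching $d^{3/2+\delta}$ at order three by this method would require a hypergraph version of Proposition~\ref{prop:decomp}.

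\appendix
\section{Technical Lemmas}\label{sec:lemmas}

\begin{lem}\label{lem:round}
For every $\tF_0\in\tM(R,\Lambda)$, there are $u_i,v_j\in\Sigma$ and a nondecreasing function $f_*$ such that the matrix $\tF$ with entries $f_*(\langle u_i,v_j\rangle)$ satisfies $\|\tF-\tF_0\|_1\le1$.
\end{lem}

\begin{proof}
Write $\tF_0=f(\Theta)$. Among the rows of the unfolded $\Theta$, choose a basis of the row space with maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence $\theta_{ij}=\alpha\langle u_i',v_j'\rangle$ for some $u_i',v_j'\in[-1,1]^R$. Round $Qu_i'$ and $Qv_j'$ to the nearest integer vectors $u_i$ and $v_j$, and put $f_*(z)=f(\alpha z/Q^2)$. Each entry changes by at most $R\Lambda/Q\le n^{-2}$.
\end{proof}

\begin{lem}\label{lem:walk}
Let $A$ be a Markov operator on a finite set, reversible with respect to a distribution $\rho$. Let $\phi\ge0$ have $\E_\rho\phi=1$, and let $\delta\in(0,1]$. Suppose that $\langle\one_X,A\one_X\rangle_\rho\le4\rho(X)^{1+\delta}$ for every upper level set $X$ of $\phi+A\phi$. Then, in $L^2(\rho)$,
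\[
\|A\phi\|^2\le24\,\|\phi\|^{2(1-\delta/3)}.
\]
\end{lem}

\begin{proof}
Put $\gamma=\delta/3$, $\psi=\phi+A\phi$, $X_s=\{\psi>s\}$, and $\beta(s)=\rho(X_s)$. Then $\E_\rho\psi=2$, $\|\psi\|\le2\|\phi\|$, and $\beta(s)\le2/s$. By positivity and reversibility,
\[
\|A\phi\|^2\le\tfrac12\langle\psi,A\psi\rangle_\rho=\iint_{0<s\le t}\langle\one_{X_s},A\one_{X_t}\rangle_\rho\,ds\,dt .
\]
The integrand is at most $\beta(t)$. Since $X_t\subset X_s$, it is also at most $4\beta(s)^{1+\delta}\le8s^{-3\gamma}\beta(s)$. Use the first bound where $s\le t^{1-\gamma}$. On the rest of the domain, $s>1$ and $t\le s^{1+2\gamma}$, and we use the second. The integral is then at most
\[
9\int_0^\infty s^{1-\gamma}\beta(s)\,ds=\frac9{2-\gamma}\,\E_\rho\psi^{2-\gamma}\le6\,(\E_\rho\psi)^\gamma\|\psi\|^{2(1-\gamma)}\le24\,\|\phi\|^{2(1-\gamma)},
\]
by H\"older's inequality.
\end{proof}

A hyperplane \emph{crosses} a set if it meets the set without containing it.

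\begin{lem}[\citealp{matousek1992}]\label{lem:matousek}
Let $R\ge2$ and $2\le s<k$. Any $k$ points in $\mathbb{R}^R$ can be partitioned into classes of size at least $s$ and less than $2s$, each contained in a relatively open simplex, so that every hyperplane crosses at most $C_R(k/s)^{1-1/R}$ of the simplices. For fixed $R$, the partition can be computed in deterministic polynomial time.
\end{lem}

The simplices may be unbounded or of lower dimension. Intersecting them with a large open cube, we replace them by relatively open bounded polytopes with at most $C_R$ vertices. This creates no new crossings.

\begin{lem}\label{lem:cells}
Let $\kappa\in(0,1)$. There are an integer $N\le C_R\kappa^{-R}$ and a rule, computable in time polynomial in $q$ and $N$, that assigns to each positive distribution $\mu$ on $\Sigma$ a map $\chi_\mu$ from $\Sigma$ to the probability vectors in $\mathbb{R}^N$, with the following property. Let $\Sigma_{\mu,a}=\{u\colon\chi_\mu(u)_a>0\}$. For any $\mu,\nu$ and $t\in\mathbb{T}$, call $(a,a')$ mixed if $\sgn(\langle u,v\rangle-t)$ takes both signs on $\Sigma_{\mu,a}\times\Sigma_{\nu,a'}$. Then
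\[
\sum_{(a,a')\ \mathrm{mixed}}(\E_\mu\chi_\mu)_a(\E_\nu\chi_\nu)_{a'}\le\kappa .
\]
\end{lem}

\begin{proof}
Let $r\ge2$ be an integer to be chosen, and put $N=2r$. If $q\le N$, give every label its own cell; then no pair is mixed. Otherwise, replace each $u\in\Sigma$ by $\lceil q\mu(u)\rceil$ distinct copies within distance $1/(8RQ)$ of $u$ in the maximum norm, and share the mass $\mu(u)$ equally among them. There are between $q$ and $2q$ copies, each of mass at most $1/q$. Passing to copies changes an inner product by less than $1/2$. So it preserves the sign of $\langle u,v\rangle-t$ for every $t\in\mathbb{T}$.

Apply Lemma~\ref{lem:matousek} to the copies with $s=\lceil q/r\rceil$. We get at most $2r$ classes, each of mass at most $4/r$, enclosed in polytopes $\Delta_a$. The classes whose polytopes are crossed by a given hyperplane have total mass at most $C_Rr^{-1/R}$. Let $\chi_\mu(u)_a$ be the fraction of the copies of $u$ in class $a$. Then $(\E_\mu\chi_\mu)_a$ is the mass of class $a$.

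Let $\Delta'_{a'}$ be the polytopes constructed for $\nu$, and fix a point $v_{a'}$ in each. For $p\in\mathbb{R}^R$, the set $H_p=\{v\colon\langle p,v\rangle=t\}$ is a hyperplane or is empty. Call $(a,a')$ good if $H_{v_{a'}}$ does not cross $\Delta_a$, and $H_p$ does not cross $\Delta'_{a'}$ for any vertex $p$ of $\Delta_a$. By a union bound, the pairs that are not good have product mass at most $C_Rr^{-1/R}$.

Consider a good pair. By the first condition, the numbers $\langle p,v_{a'}\rangle-t$, as $p$ ranges over the vertices of $\Delta_a$, are all nonnegative or all nonpositive. By the second, each of them keeps its sign in $\{-,0,+\}$ when $v_{a'}$ is replaced by any $v\in\Delta'_{a'}$. By convexity, $\langle u,v\rangle-t$ is then nonnegative on all of $\Delta_a\times\Delta'_{a'}$ or nonpositive on all of it. So the pair is not mixed. Taking $r=\lceil(C_R/\kappa)^R\rceil$ completes the proof.
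\end{proof}

\end{document}
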